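# On What Contamination Reveals About Precision in Large Collections

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision at K (P@K) is the expected proportion of relevant documents among the top K. Contamination at K (C@K) is the expected number of irrelevant documents above the Kth relevant one. We ask whether the complete table of contamination values determines precision.

For a large collection with $N$ relevant and $M\ge N$ irrelevant documents, it does so asymptotically if and only if $N/(\log M)^2\to\infty$. The largest difference in P@K between two systems with identical tables is asymptotic to an explicit function of $(\log M)/\sqrt N$, defined by an elliptic integral. By contrast, the complete precision table always determines contamination asymptotically. The same function gives the exact asymptotic minimax error of forecasting P@K from the rank of the first irrelevant document in each of $Q$ samples.

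## 1 Introduction

Madigan, Vardi and Weissman (2003) introduced C@K as a companion to P@K while studying how retrieval effectiveness changes with collection size. It is a form of Cooper's (1968) expected search length. Contamination is the more tractable measure, since it is exactly proportional to the number of irrelevant documents. It is therefore natural to ask what is lost by reporting only C@1, …, C@N.

Almost everything can be lost. With seven million irrelevant and fifty relevant documents, two systems can agree on all fifty contamination values while one has P@1 below 0.01 and the other above 0.69. Our results are as follows.

- If the table is known for a sample containing $n$ relevant documents, the remaining ambiguity in the full collection's P@K is asymptotic to $\Psi(\sqrt N\log M/n)$, with $\Psi$ given in Section 2.2.
- The complete precision table determines $K+\mathrm{C@}K$ up to a factor $1+o(1)$, however large $M$ is.
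- Given $Q$ queries with a common ROC curve and enough relevant documents, ranks alone allow P@K to be forecast when the irrelevant documents multiply by $\exp\{o(\sqrt{\log Q})\}$.

Hawking and Robertson (2003) and Madigan *et al.* (2006) continued the study of collection size, but we have not found the present question in the literature. Meivar and Avidan (2026) forecast large-collection effectiveness by fitting a tail model to each query's scores, without a consistency guarantee. In the related problem of predicting unseen species, the attainable growth factor is only logarithmic in the sample size (Orlitsky *et al.*, 2016).

Mathematically, our question is how well $n$ moments locate a quantile of order $1/M$. The Wasserstein bound of Kong and Valiant (2017) does not resolve such small masses. The trade-off among degree, transition width and logarithmic attenuation is familiar from filter design (Kaiser, 1974). Fuchs (1978) and Eremenko and Yuditskii (2011) obtained precise results for approximating a step on two fixed intervals with equal tolerances. We need very unequal tolerances, estimates that remain uniform as the intervals degenerate, and matching pairs of probability measures.

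Section 2 develops the tools, Section 3 constructs the pairs, Section 4 proves the three results, and Section 5 discusses their scope.

## 2 Mathematical Framework and Key Results

Scores are independent. Those of the $N$ relevant documents have a continuous distribution $G$, and those of the $M$ irrelevant documents have distribution $F$. Call $1-G(s)$ the *depth* of a score $s$. Relevant depths are uniform on $[0,1]$. Irrelevant depths have a law $\mu$ on $[0,1]$, which is arbitrary and encodes the ROC curve. We call $\mu$ the *system*.

Throughout, $K$ is fixed. The letters $c,C$ denote positive constants that may depend on $K$.

### 2.1 Expressions for C@K and P@K

Put
$$\psi(y)=K^{-1}E\min\{\mathrm{Poisson}(y),K\},\qquad \psi'(y)=K^{-1}P\{\mathrm{Poisson}(y)<K\}.$$

PROPOSITION 2.1. *Two systems have the same C@1, …, C@n in a collection with $n$ relevant documents if and only if their first $n$ moments agree. Moreover,*
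$$\mathrm{P@}K(\mu)=\int_0^N j\big(y,M\mu[0,y/N]\big)\,dy,\tag{1}$$
*where, uniformly as $N\to\infty$,*
$$0\le j\le Ce^{-(x+y)/2},\quad 0\le-\partial_xj\le Ce^{-(x+y)/2},\quad j(y,0)=\psi'(y)+o(1)e^{-y/4}.\tag{2}$$

PROOF. Conditioning on the depth of one irrelevant document gives
$$\mathrm{C@}k=M\int P\{\mathrm{Bin}(n,u)<k\}\,\mu(du).$$
These $n$ integrands and the constant 1 span the polynomials of degree at most $n$.

Conditioning on the depth of one relevant document gives (1) with
$$j(y,x)=K^{-1}P\{\mathrm{Bin}(N-1,y/N)+\mathrm{Bin}(M,x/M)<K\},$$
the binomials being independent. Also
$$-\partial_xj=K^{-1}P\{\mathrm{Bin}(N-1,y/N)+\mathrm{Bin}(M-1,x/M)=K-1\}.$$
A sum $S$ of independent indicators satisfies $P\{S<K\}\le e^KEe^{-S}\le e^{K-ES/2}$. This and the Poisson limit give (2). ∎

### 2.2 The Limit Function

For $0\le y\le z$ and $a>0$, define
$$\lambda(y,z)=\int_y^z\sqrt{\frac{s-y}{s(z-s)}}\,ds,\qquad \Psi(a)=\sup\{\psi(z)-\psi(y):\lambda(y,z)\le a\}.$$
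Using $y\le s\le z$ and $(s-y)/s\le(z-y)/z$, we get
$$\frac\pi2\,\frac{z-y}{\sqrt z}\le\lambda(y,z)\le\min\Big\{2\,\frac{z-y}{\sqrt z},\ \frac\pi2\,\frac{z-y}{\sqrt y}\Big\}.\tag{3}$$
If $\lambda(y,z)\le a\le A$, then $\sqrt z\le\sqrt y+a$, and hence
$$z-y\le\tfrac2\pi a(\sqrt y+a),\qquad \int_y^ze^{-s/4}ds\le C_Aa.\tag{4}$$

PROPOSITION 2.2. *The function $\Psi$ is nondecreasing, $\Psi(a)\asymp\min(1,a)$, and $\Psi(ra)\le r^2\Psi(a)$ for $r\ge1$. For $a\le A$ the supremum is attained with $z\le C_A$. Finally, $\Psi(a)\to1$ as $a\to\infty$, and*
$$\Psi(a)\sim c_Ka\quad(a\to0),\qquad c_K=\frac2\pi\max_y\sqrt y\,\psi'(y).$$

PROOF. The function $\psi$ is concave, so (4) gives
$$\psi(z)-\psi(y)\le\tfrac2\pi a(\sqrt y+a)\psi'(y).$$
By (3), the choice $z=y+\frac2\pi a\sqrt y$ is admissible. These two facts give the behavior at zero and confine maximizing sequences to a compact set. The limit at infinity follows from $\lambda(0,z)=2\sqrt z$. For the scaling inequality, use concavity and $\lambda(y/r^2,z/r^2)=\lambda(y,z)/r$. ∎

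### 2.3 A Potential on Two Intervals

Let $0\le\alpha<\beta\le1/2$, $d=\beta-\alpha$ and $\Omega=[0,\alpha]\cup[\beta,1]$. Set
$$g(u)=\sqrt{\frac{|u-\alpha|}{u(1-u)|u-\beta|}},\qquad \Lambda(\alpha,\beta)=\int_\alpha^\beta g(u)\,du.$$
The function $g$ is increasing on $(\alpha,\beta)$, and
$$\lambda(N\alpha,N\beta)\le\sqrt N\,\Lambda\le\frac{\lambda(N\alpha,N\beta)}{\sqrt{1-\beta}},\qquad \frac d{\sqrt\beta}\le\Lambda\le\frac{3d}{\sqrt\beta}.\tag{5}$$
Let $\rho$ have density $g/\pi$ on $\Omega$, and put $U(z)=\int\log|z-x|\,\rho(dx)$.

PROPOSITION 2.3. *The measure $\rho$ has mass one. Its potential $U$ is continuous, is constant on each component of $\Omega$, and has derivative $-g$ on $(\alpha,\beta)$. If $w\ge d$, every interval $I\subset[\beta-w,\beta+w]$ satisfies*
$$\rho(I)\le C\sqrt{w|I|/\beta}.\tag{6}$$

PROOF. Take the branch of $\sqrt{(z-\alpha)/(z(z-\beta)(z-1))}$ that is analytic off $\Omega$ and asymptotic to $1/z$. Its upper boundary value is $-ig$ on $\Omega$, and it equals $-g$ on $(\alpha,\beta)$. By Cauchy's formula it is $\int(z-x)^{-1}\rho(dx)$. This gives the mass of $\rho$ and the derivative of $U$. Continuity holds because $g\in L^{3/2}$.

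For (6), use $|u-\alpha|\le2w$ and the partial fraction bound
$$\frac1{u(1-u)|u-\beta|}\le\frac2\beta\Big(\frac1u+\frac1{1-u}+\frac1{|u-\beta|}\Big).\qquad ∎$$

### 2.4 A Cutoff Polynomial

We next discretize $\rho$, a standard device in weighted approximation (Saff and Totik, 1997). The threshold $L_0$ below does not depend on $n$, $\alpha$ or $\beta$.

PROPOSITION 2.4. *For each $\varepsilon\in(0,1/10)$ there is an $L_0$ with the following property. If $L=n\Lambda(\alpha,\beta)\ge L_0$, then some polynomial $\Phi$ of degree at most $(1-\varepsilon)n$ decreases from 1 to 0 on $[0,1]$ and satisfies*
$$\Phi(\beta)\le e^{-(1-6\varepsilon)L},\qquad 1-\Phi(u)\le\frac d{L(\beta-u)}\quad(0\le u\le\alpha).\tag{7}$$

PROOF. By (5), $n\asymp L\sqrt\beta/d$, so $n$ is large when $L$ is.

Put $\alpha'=\alpha+\varepsilon^2d$. Replacing $\alpha$ by $\alpha'$ multiplies $g$ on $[\alpha+\varepsilon d,\beta]$ by at least $1-\varepsilon$. Since $g$ is increasing,
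$$(1-\varepsilon)^2L\le n\Lambda(\alpha',\beta)\le L.$$
For the rest of this proof, $\rho$, $U$ and $\Omega$ refer to $(\alpha',\beta)$.

*Step 1: discretization.* Let $m=\lfloor(1-3\varepsilon)n/2\rfloor$. Let $x_i\in\Omega$ be the quantile of $\rho$ of order $i/m$, and define
$$\omega(u)=\prod_{i=1}^m(u-x_i),\qquad J=\Big[\alpha'+\frac d{L^2},\,\alpha'+\frac{2d}{L^2}\Big],\qquad X=X(u)=L\Big(1+\frac{|u-\alpha'|}d\Big).$$
We claim that, for $u\in\Omega$ and $v\in J$,
$$|\omega(u)/\omega(v)|\le CX^{12}e^{m(U(u)-U(\alpha'))}.\tag{8}$$

Put $f(x)=\log|(u-x)/(v-x)|$ and $B=3\log X$. Since $|u-v|\le Xd/L$, we have $e^f\le1+XL\le e^B$ on $\Omega$. Let $f_B$ be $f$ clipped to $[-B,B]$. It has total variation at most $4B$. The counting function of the $x_i$ differs from the distribution function of $m\rho$ by at most one. Integration by parts therefore gives
$$\sum_if(x_i)\le\sum_if_B(x_i)\le m\int f\,d\rho+m\int_B^\infty\rho\{f<-s\}\,ds+4B.$$

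The set $\{f<-s\}$ lies within $2e^{-s}Xd/L$ of $u$. By (6) with $w=2Xd/L$, we get $m\rho\{f<-s\}\le CXe^{-s/2}$, so the middle term is bounded. Finally, $\int f\,d\rho=U(u)-U(v)$, and $m(U(\alpha')-U(v))\le1$ because $-U'$ is increasing on the gap. This proves (8).

*Step 2: localization.* Write $u=\sin^2(\theta/2)$ with $0\le\theta\le\pi$, and let $\theta_0$ correspond to $\alpha'$. With $q=\lfloor\varepsilon n/30\rfloor$, set
$$\phi(t)=\Big(\frac{\sin(qt/2)}{q\sin(t/2)}\Big)^2,\qquad \ell(u)=\phi(\theta-\theta_0)^{30}+\phi(\theta+\theta_0)^{30}.$$
Then $\ell$ is a polynomial in $u$ of degree at most $\varepsilon n$. Since $\alpha'\ge\varepsilon^2\beta$, on $J$ we have $q|\theta-\theta_0|\le C_\varepsilon/L$, and so $\ell\ge1/2$ there.

If $h=|u-\alpha'|\ge\varepsilon^2d$, then
$$n|\theta-\theta_0|\ge2n|\sqrt u-\sqrt{\alpha'}|\ge\frac{2nh}{2\sqrt\beta+\sqrt h}\ge\frac{cL\,h/d}{1+\sqrt{h/d}}\ge c_\varepsilon\sqrt X.$$
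Both $\phi(\theta\pm\theta_0)$ are at most $\pi^2/(q|\theta-\theta_0|)^2$. Hence $\ell\le C_\varepsilon X^{-30}$ on $[0,\alpha]\cup[\beta,1]$.

*Step 3: integration.* Let $p=\omega^2\ell/\int_0^1\omega^2\ell$ and $\Phi(u)=\int_u^1p$. The degree of $\Phi$ is at most $2m+\varepsilon n+1\le(1-\varepsilon)n$. Bound the denominator of $p$ below by the integral over $J$. By (8), on $[0,\alpha]\cup[\beta,1]$,
$$p(u)\le\frac{C_\varepsilon}{L^4d}\Big(1+\frac{|u-\alpha'|}d\Big)^{-6}e^{2m(U(u)-U(\alpha'))}.$$
The exponential equals 1 on $[0,\alpha]$. On $[\beta,1]$ it equals $e^{-2m\Lambda(\alpha',\beta)}\le e^{-(1-6\varepsilon)L}$. Integrating gives (7) for large $L$. ∎

## 3 Specific Examples

The first example is classical Chebyshev extrapolation.

PROPOSITION 3.1. *For every $s>0$ there are systems $\mu,\nu$ with the same first $n$ moments such that*
$$\mathrm{P@}1(\mu)\le\exp\{-M/\cosh^2(ns)\},\qquad \mathrm{P@}1(\nu)\ge1-(\cosh s)^{-2N}.$$

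PROOF. Let $\beta=\tanh^2s$, and let $u_0,\dots,u_n$ be the extremal points of the degree $n$ Chebyshev polynomial of $[\beta,1]$. Lagrange interpolation gives $p(0)=\sum c_ip(u_i)$ whenever $\deg p\le n$, and the $c_i$ alternate in sign. Taking $p=1$ and then the Chebyshev polynomial shows that $\sum c_i=1$ and $\sum|c_i|=\cosh2ns$. The positive coefficients therefore sum to $\cosh^2ns$.

Let $\nu$ put mass $c_i^+/\cosh^2ns$ at $u_i$. Let $\mu$ put mass $c_i^-/\cosh^2ns$ at $u_i$ and mass $1/\cosh^2ns$ at zero. The bounds follow from this atom and from $\nu[0,\beta)=0$. ∎

Taking $M=7\times10^6$, $N=n=50$ and $s=0.155$ gives the numbers in Section 1. For the sharp result we must also place the disagreement away from depth zero.

PROPOSITION 3.2. *Let $0\le\alpha<\beta\le1/2$, $L=n\Lambda(\alpha,\beta)$ and $\varepsilon\in(0,1)$. There are systems $\mu,\nu$ with densities and the same first $n$ moments such that $\nu[\alpha,\beta]=0$ and*
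$$\int_0^\beta\nu[0,u]\,du\le Cde^{-L},\qquad \mu[0,\alpha+\varepsilon d]\ge c_\varepsilon e^{-(1-\delta)L}.\tag{9}$$
*Here $\delta\in(0,1)$ depends only on $\varepsilon$.*

PROOF. The function
$$\chi(z)=d\big/\big(\sqrt{z-\beta}+\sqrt{z-\beta-d}\big)^2$$
is analytic off $[\beta,\beta+d]$. On the real line $|\chi(u)|\le\min(1,d/|u-\beta|)$, and on $(\alpha,\beta)$ it is real and at most $-1/6$. For $\gamma\in\{0,1/2\}$, put
$$S(z)=\exp\Big\{-n\int\log(z-x)\,\rho(dx)\Big\}\,\chi(z)^3\Big(\frac{z-\alpha}{z-\beta}\Big)^\gamma.$$

Because $\rho$ has mass one, $S$ is single-valued off $[0,1]$. It satisfies $S(\bar z)=\overline{S(z)}$, is $O(z^{-n-3})$ at infinity, and is bounded except for a possible inverse square root at $\beta$. Collapsing a large circle onto $[0,1]$ gives
$$\int_0^1u^k\,\mathrm{Im}\,S(u+i0)\,du=0\qquad(0\le k\le n).$$

On $(\alpha,\beta)$ the argument of $S(u+i0)$ is constant, and the two choices of $\gamma$ give arguments differing by $\pi/2$. We may therefore choose $\gamma$ and a sign so that
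$$h(u)=\pm d^{-1}e^{nU(\beta)}\,\mathrm{Im}\,S(u+i0)$$
is at least $d^{-1}e^{nU(\beta)}|S|/\sqrt2$ on $(\alpha,\beta)$. Throughout $[0,1]$,
$$|h(u)|\le d^{-1}e^{-n(U(u)-U(\beta))}\min\Big(1,\frac d{|u-\beta|}\Big)^3\Big(1+\frac d{|u-\beta|}\Big)^{1/2}.$$
By Proposition 2.3, it follows that $\int|h|\le C_0$ for an absolute constant $C_0$, and that $\int_0^\alpha(\beta-u)|h|\,du\le Cde^{-L}$.

On the gap, $g(u)\ge\sqrt{(u-\alpha)/(\beta d)}$. By (5), for $u\in[\alpha+\varepsilon d/2,\alpha+\varepsilon d]$ we thus have $n(U(\alpha)-U(u))\ge\delta L$ with $\delta=c\varepsilon^{3/2}$. On that interval $h\ge c_\varepsilon d^{-1}e^{-(1-\delta)L}$.

The functions $h^+/C_0$ and $h^-/C_0$ have the same integral, which is at most one. Add the same multiple of the uniform density on $[\beta,1]$ to each to obtain $\mu$ and $\nu$. ∎

## 4 Asymptotics

Let $D$ be the supremum of $|\mathrm{P@}K(\mu)-\mathrm{P@}K(\nu)|$, in the collection of size $(M,N)$, over systems whose contamination tables with $n$ relevant documents agree. For later use, let $D^*\ge D$ be the supremum over pairs satisfying only
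$$\Big|\int p\,d(\mu-\nu)\Big|\le M^{-3}\max_{[0,1]}|p|\qquad(\deg p\le n).\tag{10}$$

PROPOSITION 4.1. *If $N\to\infty$ and $1\le n\le N\le M$, then*
$$D\sim D^*\sim\Psi(a),\qquad a=\frac{\sqrt N\,\log M}n.$$

PROOF. The only facts about P@K that we use are (1) and (2). Passing to subsequences, we may assume that either $a\le A$ or $a\to\infty$. Suppose first that $a\le A$, so that $\Psi(a)\asymp a\ge N^{-1/2}$. Constants may now depend on $A$. Fix $\varepsilon\in(0,1/10)$.

*Upper bound.* Let $\mu,\nu$ satisfy (10). For integers $R\ge1$, put
$$\Delta_R(y)=\big|\min(R,M\mu[0,y/N])-\min(R,M\nu[0,y/N])\big|.$$
We claim that there is an interval $I_R=[y_1,y_2]\subset[0,N]$ with
$$\lambda(y_1,y_2)\le\frac a{1-6\varepsilon},\qquad \int_{[0,N]\setminus I_R}e^{-y/2}\Delta_R(y)\,dy\le\frac{C_\varepsilon Ra}{\log M}.\tag{11}$$

Let $\beta$ be the supremum of those $u\le1/2$ for which $\min(\mu[0,u],\nu[0,u])\le R/M$, with $\beta=0$ if there are none. By symmetry we may assume $\nu[0,\beta)\le R/M$. Put $L=(\log M)/(1-6\varepsilon)$. If $n\Lambda(0,\beta)\le L$, take $\alpha=0$. Otherwise choose $\alpha$, by continuity, so that $n\Lambda(\alpha,\beta)=L$. Set $I_R=[N\alpha,N\beta]$.

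The first part of (11) follows from (5). The function $\Delta_R$ vanishes on $(y_2,N/2]$. The range $y>N/2$ contributes at most $2Re^{-N/4}$, which is acceptable because $a/\log M\ge N^{-1/2}$. It remains to treat $[0,y_1]$ when $\alpha>0$.

Take $\Phi$ from Proposition 2.4, and put $\sigma=\Phi\mu-\Phi\nu$. Since $\Phi(\beta)\le1/M$, the measure $\Phi\nu$ has mass at most $2R/M$. By (10), $\Phi\mu$ has mass at most $3R/M$.

We apply the usual polynomial approximation argument for moment matching to these two small measures. The function
$$f(u)=\int_u^1\frac{\operatorname{sgn}\sigma[0,v]}{\sqrt{v(1-v)}}\,dv$$
is bounded by $\pi$ and is 1-Lipschitz in $\theta$, where $u=\sin^2(\theta/2)$. Jackson's theorem says that an even, $2\pi$-periodic, 1-Lipschitz function is within $C/(k+1)$ of a cosine polynomial of degree $k$. Thus $|f-p|\le C_\varepsilon/n$ for some polynomial $p$ of degree at most $\varepsilon n$. Applying (10) to $p\Phi$ gives
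$$\int_0^1\frac{|\sigma[0,v]|}{\sqrt{v(1-v)}}\,dv=\int f\,d\sigma\le\frac{C_\varepsilon R}{nM}.$$
Since $e^{-y/2}\le y^{-1/2}$, we obtain
$$\int_0^Ne^{-y/2}M|\sigma[0,y/N]|\,dy\le\frac{C_\varepsilon R\sqrt N}n=\frac{C_\varepsilon Ra}{\log M}.$$

Next we restore the mass removed by $\Phi$. By (7), $\Phi\ge1/2$ on $[0,\alpha]$, so $\mu[0,\alpha]\le6R/M$. The average of $e^{-y/2}$ over $[Nv,y_1]$ is at most $\min(1,2/y_1)$. By (7) and (4), the contribution of $(1-\Phi)\mu$ is therefore
$$M\int_{[0,\alpha]}(1-\Phi(v))\int_{Nv}^{y_1}e^{-y/2}dy\,\mu(dv)\le\frac{6R(y_2-y_1)}L\min\Big(1,\frac2{y_1}\Big)\le\frac{CRa}{\log M}.$$
The same bound holds for $\nu$, and (11) follows.

Combining (11) with (4) shows that $\int_0^Ne^{-y/2}\Delta_r\,dy\le C_\varepsilon ra$ for every $r$. By (2), the values of $x$ in $[r-1,r]$ contribute at most $Ce^{-(r+y)/2}\Delta_r(y)$ to the difference of the integrands in (1). Those in $[0,R]$ contribute at most $\min\{j(y,0),Ce^{-y/2}\Delta_R(y)\}$. Hence
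$$|\mathrm{P@}K(\mu)-\mathrm{P@}K(\nu)|\le\int_{I_R}j(y,0)\,dy+\frac{C_\varepsilon Ra}{\log M}+C_\varepsilon a\sum_{r>R}re^{-r/2}.$$
By (2), (4) and Proposition 2.2, the integral is at most $(1-6\varepsilon)^{-2}\Psi(a)+o(a)$. Let $N\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. This gives $\limsup D^*/\Psi(a)\le1$.

*Lower bound.* Let $(y_1,z)$ attain $\Psi(a)$, with $z\le C$. Take $\delta$ from Proposition 3.2, and put $\alpha=y_1/N$ and $L=(\log M)/(1-\delta/2)$. By (5),
$$n\Lambda(\alpha,z/N)\le(1+o(1))\log M<L.$$
By (3), (5) and continuity, there is a bounded $y_2>z$ with $n\Lambda(\alpha,y_2/N)=L$. It satisfies $\lambda(y_1,y_2)\le2a$, so $y_2-y_1\le Ca$ with $C$ independent of $\varepsilon$.

Apply Proposition 3.2 with $\beta=y_2/N$. Here $Me^{-L}\to0$ and $Me^{-(1-\delta)L}\ge M^{\delta/2}$. From (1), (2) and (9),
$$\mathrm{P@}K(\nu)\ge\int_0^{y_2}j(y,0)\,dy-C(y_2-y_1)Me^{-L},$$
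$$\mathrm{P@}K(\mu)\le\int_0^{y_1+\varepsilon(y_2-y_1)}j(y,0)\,dy+C\exp\{-c_\varepsilon M^{\delta/2}\}.$$
Both error terms are $o(a)$, the second because $M\ge N$. Thus $D\ge\Psi(a)-C\varepsilon a-o(a)$, and we let $\varepsilon\to0$.

*The case $a\to\infty$.* Fix $z$, and apply Proposition 3.2 with $\alpha=0$ and $\beta=z/N$. Now $\nu[0,\beta]=0$. Also $L\le3\sqrt z\,(\log M)/a=o(\log M)$, so $M\mu[0,\varepsilon\beta]\to\infty$. Hence $D\ge\psi(z)-\varepsilon z-o(1)$. Let $\varepsilon\to0$ and then $z\to\infty$. Since $D^*\le1$, the proof is complete. ∎

COROLLARY 4.2. *Suppose in addition that $n\asymp N$, as for the full table or that of a 10% sample. Then $D\to0$ if and only if $N/(\log M)^2\to\infty$, and $D\to1$ if and only if $N/(\log M)^2\to0$.*

PROOF. Here $a\asymp(\log M)/\sqrt N$, and $0<\Psi(a)<1$ for finite $a$ by Proposition 2.2. ∎

For example, if $n=N$ and $M$ is proportional to $N$, then $D\sim c_K(\log N)/\sqrt N$, with $c_1=\sqrt{2/e}/\pi\approx0.273$.

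The ambiguity persists for systems that rank by probability of relevance, that is, those for which $\mu$ has a nondecreasing density.

COROLLARY 4.3. *If $\log N=o(\log M)$, Proposition 4.1 remains true when both systems must have nondecreasing densities.*

PROOF. In the lower-bound examples, replace each irrelevant depth $V$ by $V+(1-V)W$, with $W$ uniform and independent. The new densities are nondecreasing, and the first $n$ moments still agree. The function $\nu[0,u]$ can only decrease. The new $\mu[0,\alpha+2\varepsilon d]$ is at least $\varepsilon d$ times the old $\mu[0,\alpha+\varepsilon d]$. By (5), both cases of the proof have $d\ge cN^{-2}=M^{-o(1)}$. The lower bounds therefore hold with $2\varepsilon$ in place of $\varepsilon$. ∎

### 4.1 The Converse Question

PROPOSITION 4.4. *Let $N\to\infty$ and $M\ge N$. Suppose that $\mu$ and $\nu$, which may vary with $N$, have the same P@k for every $k\le M+N$. Then*
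$$\frac{K+\mathrm{C@}K(\mu)}{K+\mathrm{C@}K(\nu)}\to1.$$

PROOF. Break ties at random. Using the probability transform of the pooled distribution, give each document a position in $[0,M+N]$ so that the number $S(t)$ of positions at most $t$ has mean $t$. Let $Y(t)$ count the relevant documents among them, and put $y(t)=EY(t)$ and $x(t)=t-y(t)$. The function $y$ is nondecreasing and 1-Lipschitz. Extend it by $y=N$ beyond $M+N$.

For $0<s<1$,
$$\sum_iP\{\text{rank }i\text{ is relevant}\}(1-s)^{i-1}=\int\Big(1-\frac{sy(t)}N\Big)^{N-1}\Big(1-\frac{sx(t)}M\Big)^Mdy(t).$$
The left side is the same for both systems. The integrand is at most $e^{1-st}$ and tends locally uniformly to $e^{-st}$. By the Arzelà–Ascoli theorem and uniqueness of Laplace transforms, $y_\mu(t)-y_\nu(t)\to0$ for each $t$.

Fix $\varepsilon>0$, and put $t'=(1+3\varepsilon)t$ and $r(t)=(y_\mu(t)-y_\nu(t'))_+$. If $t\ge1/\varepsilon$ and $t'\le M+N$, choose an integer $k\in[(1+\varepsilon)t,(1+2\varepsilon)t]$. The number $T_k$ of relevant documents in the top $k$ satisfies
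$$Y(t)-(S(t)-k)_+\le T_k\le Y(t')+(k-S(t'))_+.$$
Both systems have the same $ET_k$, so Chernoff's bounds give $r(t)\le C_\varepsilon e^{-c_\varepsilon t}$. This bound is trivial for the remaining $t$. By dominated convergence, $\int r\to0$.

The function $b(y)=P\{\mathrm{Bin}(N,y/N)<K\}$ is decreasing and 1-Lipschitz, and
$$\mathrm{C@}K=\int b(y(t))\,dx(t)=\int_0^\infty b(y(t))\,dt-\frac{KN}{N+1}.$$
Since $b(y_\nu(t'))\le b(y_\mu(t))+r(t)$, integration gives
$$K+\mathrm{C@}K(\nu)\le(1+3\varepsilon)\big(K+\mathrm{C@}K(\mu)\big)+o(1).$$
Interchange $\mu$ and $\nu$, and let $\varepsilon\to0$. ∎

### 4.2 Forecasting from the First Irrelevant Document

Consider $Q$ independent queries with a common system $\mu$. Each is run on its $N$ relevant documents and a sample of $M_0\ge1$ irrelevant ones, and we record only the rank of the first irrelevant document. Let $\mathcal R$ be the minimax mean absolute error, over all $\mu$, for estimating P@K in a collection with $N$ relevant and $tM_0$ irrelevant documents. Here $t$ is an integer.

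PROPOSITION 4.5. *Let $Q\to\infty$, with $\log Q=o(N)$, $N\le t$ and $\log t=o(\log Q)$. Then, uniformly in $M_0$,*
$$\mathcal R\sim\frac12\,\Psi\Big(\frac{\log t}{\sqrt{\log Q}}\Big).$$
*In particular, consistent forecasting from these data is possible if and only if $\log t=o(\sqrt{\log Q})$.*

The proof shows that the data are worth $\sqrt{N\log Q}$ moments. The same order appears in the Wasserstein rates of Vinayak *et al.* (2019) for binomial mixtures.

PROOF. Let $\tau$ be the law of the smallest sampled irrelevant depth, so that $\tau[0,u]=1-(1-\mu[0,u])^{M_0}$. It ranges over all probability measures on $[0,1]$. The target has the form (1) with $(t,\tau)$ in place of $(M,\mu)$ and
$$j(y,x)=K^{-1}P\{\mathrm{Bin}(N-1,y/N)+\mathrm{Bin}(tM_0,q)<K\},\qquad x/t=1-(1-q)^{M_0}.$$
Differentiating and comparing binomial coefficients, we find for large $t$ that
$$\begin{aligned}-\partial_xj&=K^{-1}(1-q)^{1-M_0}P\{\mathrm{Bin}(N-1,y/N)+\mathrm{Bin}(tM_0-1,q)=K-1\}\\&\le C\,P\{\mathrm{Bin}(N-1,y/N)+\mathrm{Bin}((t-1)M_0,q)=K-1\}.\end{aligned}$$
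Since $(t-1)M_0q\ge x-1$, the bounds (2) hold. Proposition 4.1 therefore applies with $t$ in place of $M$.

The observed rank equals $i+1$ with probability $\pi_i(\tau)=\int B_i\,d\tau$, where $B_i(u)=\binom Niu^i(1-u)^{N-i}$. Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|P_k|\le\sqrt{2k+1}$. Derriennic (1981) showed that
$$(N+1)\sum_{i=0}^NB_i(u)B_i(v)=\sum_{k=0}^N\kappa_kP_k(u)P_k(v),\qquad\kappa_k=\prod_{i=1}^k\frac{N+1-i}{N+1+i}.$$
Consequently,
$$(N+1)\|\pi(\tau)-\pi(\tau')\|_2^2=\sum_{k=0}^N\kappa_k\Big(\int P_k\,d(\tau-\tau')\Big)^2.\tag{12}$$
Fix $\varepsilon\in(0,1)$, and put $n_\pm=\lfloor\sqrt{(1\pm\varepsilon)N\log Q}\rfloor=o(N)$. Then $\kappa_{n_\pm}=Q^{-(1\pm\varepsilon)+o(1)}$, while $N$ and $t$ are $Q^{o(1)}$.

For the upper bound, consider all $\tau$ for which $\pi(\tau)$ is within Euclidean distance $Q^{-1/2+\varepsilon/4}$ of the empirical frequencies. Estimate P@K by the midpoint of its range over this set, or by $1/2$ if the set is empty. By Chebyshev's inequality, the true $\tau$ belongs to the set except with probability at most $Q^{-\varepsilon/2}$. By (12) and the Cauchy–Schwarz inequality, any two members satisfy
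$$\Big|\int p\,d(\tau-\tau')\Big|\le Q^{-\varepsilon/4+o(1)}\max|p|\le t^{-3}\max|p|\qquad(\deg p\le n_-).$$
Thus $\mathcal R\le D^*/2+Q^{-\varepsilon/2}$, with $D^*$ evaluated at $n_-$.

For the lower bound, take a pair with the same first $n_+$ moments whose targets differ by $(1-o(1))D$. Mix each with the uniform law, giving the latter weight $t^{-2}$. By (2), each target changes by $O(1/t)$. Every $\pi_i$ is now at least $t^{-2}/(N+1)$. By (12), the $\chi^2$-divergence for one query is at most $4t^2(N+1)^2\kappa_{n_+}=o(1/Q)$. The total variation distance between the two laws of the data therefore tends to zero, and
$$\mathcal R\ge(1/2-o(1))D-O(1/t).$$

Both $Q^{-\varepsilon/2}$ and $1/t$ are $o(1/\sqrt{\log Q})$, hence negligible. Apply Propositions 4.1 and 2.2, and let $\varepsilon\to0$. ∎

## 5 Discussion

Contamination averages over all irrelevant documents, whereas precision at a fixed cutoff depends on the highest few. The $N$ averages locate those few once $N$ is large compared with $(\log M)^2$. For seven million documents $(\log M)^2$ is about 250, so the transition occurs at realistic sizes.

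Our results assume independent scores and a fixed $K$. Proposition 4.1 gives no rate of convergence, although Proposition 3.1 holds at every finite size. Proposition 4.5 requires a common ROC curve across queries, and its lower bound applies only when judging stops at the first irrelevant document. We do not know whether complete rankings permit forecasts beyond a growth factor of $\exp\{C\sqrt{\log Q}\}$.
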